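# A Short Proof of the Minimax Asymptotics for Tensor Product Spaces with Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function of infinitely many variables is observed in Gaussian white noise and lies in a tensor product space with exponential weights. Ingster and Stepanova (2009) studied the minimax risk and the separation rate in this model by means of limit theorems. Here the logarithmic asymptotics are derived from two elementary bounds on a number of lattice points, for all values of the parameters. The bounds show that the published formulas need correction, and the corrected formulas are proved with the remainder originally claimed. The sharp asymptotics, which need no correction, also receive a short proof.

**Key words:** minimax estimation, signal detection, white noise model, weighted tensor product space, counting function.

**Mathematics Subject Classification:** primary 62G10; secondary 62G20.

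## 1. INTRODUCTION

Let a function $f\in L_2([0,1]^\infty)$ be observed in Gaussian white noise of level $\varepsilon\to0$. In terms of the Fourier coefficients $\theta_\ell$ of $f$, the data are

$$X_\ell=\theta_\ell+\varepsilon\xi_\ell,\qquad \xi_\ell\ \text{i.i.d.}\ \mathcal N(0,1). \tag{1}$$

For a class $\mathcal F$ of signals, the accuracy of estimation is measured by the minimax risk $R_\varepsilon^2(\mathcal F)$, and that of detection by the separation rate $r_\varepsilon^*(\mathcal F)$.

If $\mathcal F$ is an ellipsoid, both quantities are governed by the number $N(t)$ of its semi-axes of length at least $1/t$. See [1], [8] for estimation and [6], [8] for detection. Ingster and Suslina [7], [8] developed a probabilistic method for evaluating $N(t)$ in tensor product spaces.

Ingster and Stepanova [5] applied this method to analytic functions with exponential weights. Their main results, Theorems 1 and 2 of [5], are expansions of $\log R_\varepsilon(\mathcal F)$ and $\log r_\varepsilon^*(\mathcal F)$. The proofs expand a log-partition function and four of its derivatives, verify Lyapunov's condition, apply the central limit theorem, and solve a saddle-point equation. With a local limit theorem in addition, they obtain sharp asymptotics [5, Th. 3]. We know of no other proof of these results.

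We show that the logarithmic asymptotics need none of these steps. It is enough to bound $N(t)$ from below by the number of points in one box, and from above by the generating function at one explicit point.

**Theorems 1 and 2 of [5] are false as printed, so we prove corrected statements.** For example, with $L=\log(1/\varepsilon)$, the correct form of the first expansion in [5, Th. 1] is

$$\log R_\varepsilon(\mathcal F)=-L+\frac{\sqrt L\,(\log L-2\log\log L)}{2\sqrt{2\mu}}+O(\sqrt L). \tag{2}$$

The term with $\log\log L$ is absent from [5], although it exceeds the remainder. Theorem 2 of [5] also has an extra factor $\beta$ in its leading constant. Our Theorem 1 replaces both statements. It keeps their remainders and removes the restriction $\beta>1/2$. Our Theorem 2 is [5, Th. 3]. The Euler–Maclaurin reformulation of that result in [5, Th. 4] is not considered here.

The tools are known. The reduction to $N(t)$ follows [6], [8], and the appendices of [5]. The generating function bound is that of Chernoff and Rankin, and [5, Sec. 4.1] uses it for rough asymptotics. Comparison with boxes occurs in tractability theory [9, Lemma 1], although the two bounds given there do not match for our weights. For the sharp asymptotics we keep the tilted measure of [5], [7], [8], an instance of Khintchine's method (see [4]), and split a Fourier integral as in the saddle-point method (see [2]). Averaging a monotone function before inversion is also classical. Our contribution is a choice of parameters that makes the two elementary bounds meet, and a smoothing for which crude moment bounds suffice.

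Section 2 states the problems, and Section 3 introduces the counting function. Sections 4 and 5 treat the logarithmic and the sharp asymptotics, independently of each other. The two lemmas are proved in Appendices I–III. No result of [5] is assumed.

## 2. STATEMENT OF THE PROBLEMS

### 2.1. Weighted Tensor Product Space

Fix $\lambda,\mu,\alpha,\beta>0$. The index $\ell=(l_1,l_2,\dots)$ in (1) runs over the set $\mathbf Z_0^\infty$ of integer sequences with finitely many nonzero terms. Put

$$S(\ell)=\sum_{j:\,l_j\ne0}\big(\mu j^\beta+\lambda|l_j|^\alpha\big),\qquad 
\mathcal F=\Big\{f:\ \sum_\ell e^{2S(\ell)}\theta_\ell^2\le1\Big\}. \tag{3}$$

This is the unit ball of the space in [5, Example 2]. For $\alpha=\beta=1$ it is the unit ball of the space $\mathcal A_{\lambda,\mu}$ of analytic functions.

### 2.2. Estimation and Detection

The minimax risk and the minimax total error probability are

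$$R_\varepsilon^2(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E_f\|\hat f-f\|_2^2,\qquad
\gamma_\varepsilon(r)=\inf_\psi\Big(\mathbf E_0\psi+\sup_{f\in\mathcal F,\ \|f\|_2\ge r}\mathbf E_f(1-\psi)\Big),$$

where $\hat f$ ranges over estimators, $\psi$ over tests, and an empty supremum is zero. The function $\gamma_\varepsilon$ is nonincreasing, with values in $[0,1]$.

A *separation rate* is a family $r_\varepsilon^*=r_\varepsilon^*(\mathcal F)$ such that $\gamma_\varepsilon(r_\varepsilon)$ tends to $1$ whenever $r_\varepsilon/r^*_\varepsilon\to0$, and to $0$ whenever $r_\varepsilon/r^*_\varepsilon\to\infty$. This determines $\log r_\varepsilon^*$ up to $O(1)$.

Below, $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive constants that depend only on $\lambda,\mu,\alpha,\beta$.

## 3. BASIC ELEMENTS OF THE STUDY

### 3.1. Counting Function

Put
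$$M(x)=\operatorname{card}\{\ell:S(\ell)\le x\},\qquad N(t)=M(\log t).$$
These functions are finite, nondecreasing, right-continuous, and unbounded. All the statistics we need is contained in the following standard lemma, proved in Appendices I and II.

**Lemma 1.** *Let $t\ge1$, $r>0$, $N=N(t)$, and $u=r^2/(\varepsilon^2\sqrt{2N})$. Then*

$$\frac{\varepsilon^2N}{1+\pi^2\varepsilon^2t^2N}\le R_\varepsilon^2(\mathcal F)\le\varepsilon^2N+t^{-2}, \tag{4}$$

$$\gamma_\varepsilon(r)\ge2\Phi(-u/2)-\eta_N\qquad\text{if } rt\le1, \tag{5}$$

$$\gamma_\varepsilon(r)\le2\Phi\big(-(1-(rt)^{-2})u/2\big)+\eta_N\qquad\text{if } rt\ge1, \tag{6}$$

*where $\eta_N$ depends only on $N$ and tends to zero as $N\to\infty$.*

### 3.2. Generating Function

For $h>0$, summing over each coordinate separately gives

$$Z(h):=\log\sum_\ell e^{-hS(\ell)}=\sum_{j\ge1}\log\big(1+G(h)e^{-h\mu j^\beta}\big),\qquad G(h)=2\sum_{k\ge1}e^{-h\lambda k^\alpha}. \tag{7}$$

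Comparison with an integral shows that $G(h)\le Ch^{-1/\alpha}$, so $Z(h)$ is finite. Each $\ell$ with $S(\ell)\le H$ contributes at least $e^{-hH}$ to $e^{Z(h)}$. Hence

$$\log M(H)\le hH+Z(h). \tag{8}$$

## 4. RATE OPTIMALITY

### 4.1. Log-Asymptotics of the Counting Function

For large $H$, define real numbers $n$ and $K$ by

$$H=\int_0^n\mu x^\beta\,dx=\frac{\mu n^{1+\beta}}{1+\beta},\qquad n\lambda K^\alpha=\frac H{\log n}. \tag{9}$$

Then $K^\alpha\asymp n^\beta/\log n$ and $\log K\asymp\log n$. We claim that $\log M(H)=n\log K+O(n)$.

**Lower bound.** Let $m=\lfloor n-n/\log n\rfloor-1$. If $|l_j|\le K$ for $j\le m$ and $l_j=0$ for $j>m$, then

$$S(\ell)\le\int_0^{m+1}\mu x^\beta dx+n\lambda K^\alpha\le H\Big(1-\frac1{\log n}\Big)^{1+\beta}+\frac H{\log n}\le H.$$

There are at least $K^m$ such $\ell$. Thus $\log M(H)\ge m\log K=n\log K-O(n)$.

**Upper bound.** Take $h=(\log K)/(\mu n^\beta)$. Then $h\asymp K^{-\alpha}$, so $G(h)\le CK$. In (8), write $H$ as the integral in (9), bound the decreasing series (7) by its integral, and substitute $x=ny$. Since $e^{h\mu x^\beta}=K^{y^\beta}$, we get, for $K\ge e$,

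$$\begin{aligned}
\log M(H)&\le\int_0^n h\mu x^\beta dx+\int_0^\infty\log\big(1+CKe^{-h\mu x^\beta}\big)dx\\
&=n\int_0^1\log\big(K^{y^\beta}+CK\big)dy+n\int_1^\infty\log\big(1+CK^{1-y^\beta}\big)dy\\
&\le n\log\big((1+C)K\big)+Cn\int_1^\infty e^{1-y^\beta}dy=n\log K+O(n).
\end{aligned}$$

This proves the claim. Put $\kappa=1/(1+\beta)$. Substituting $n$ and $K$ from (9) gives

$$\log M(H)=\Psi(H)+O(H^\kappa),\qquad
\Psi(H)=\frac1\alpha\Big(\frac{(1+\beta)H}{\mu}\Big)^{\kappa}\Big(\frac{\beta}{1+\beta}\log H-\log\log H\Big). \tag{10}$$

### 4.2. Log-Asymptotics of the Risk and the Separation Rate

**Theorem 1.** *Let $\lambda,\mu,\alpha,\beta>0$ and $L=\log(1/\varepsilon)$. A separation rate exists and, as $\varepsilon\to0$,*

$$\begin{aligned}
\log R_\varepsilon(\mathcal F)&=\log\varepsilon+\tfrac12\Psi(L)+O\big(L^{1/(1+\beta)}\big),\\
\log r^*_\varepsilon(\mathcal F)&=\log\varepsilon+\tfrac14\Psi(L)+O\big(L^{1/(1+\beta)}\big).
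\end{aligned}$$

*For the space $\mathcal A_{\lambda,\mu}$, one has $\Psi(L)=\sqrt{L/(2\mu)}\,(\log L-2\log\log L)$.*

*Proof.* For $p=2,4$, let $T=T_p$ be the least $t\ge1$ with $(\varepsilon t)^pN(t)\ge1$. Then $T\le1/\varepsilon$, $T\to\infty$, and for small $\varepsilon$

$$(\varepsilon T/2)^pN(T/2)<1\le(\varepsilon T)^pN(T). \tag{11}$$

Use $t=T$ in the lower bounds of Lemma 1 and $t=T/2$ in the upper bounds. For $p=2$ this gives
$$T^{-2}/(1+\pi^2)\le R_\varepsilon^2(\mathcal F)\le8T^{-2}.$$
For $p=4$ we have $u\le(rT)^2$ in (5) and $u\ge(rT)^2/8$ in (6). So $\gamma_\varepsilon(r)\to1$ if $rT\to0$, and $\gamma_\varepsilon(r)\to0$ if $rT\to\infty$. Thus $R_\varepsilon(\mathcal F)\asymp1/T_2$, and $1/T_4$ is a separation rate.

It remains to find $x=\log T\le L$. By (11),

$$L-p^{-1}\log M(x)\le x\le L+\log2-p^{-1}\log M(x-\log2).$$

The left inequality and (10) give $x=L+O(L^\kappa\log L)$. Since $\Psi'(H)=O(H^{\kappa-1}\log H)$, both $\Psi(x)$ and $\Psi(x-\log 2)$ differ from $\Psi(L)$ by $O(L^{2\kappa-1}\log^2L)=o(L^\kappa)$. The two inequalities now yield $x=L-\Psi(L)/p+O(L^\kappa)$. □

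**Remark 1.** Theorem 1 contradicts [5, Ths. 1, 2] in two respects.

(a) The term of order $L^\kappa\log\log L$ is missing there. It is lost in [5, (44)], where $h\sim\log H/(2\sqrt{2\mu H})$ is used with relative error $O(1/\log H)$. The true relative error has order $\log\log H/\log H$. The same happens in [5, (53)]. Thus the expansions in [5, Th. 1] hold with remainder $O(\sqrt L\log\log L)$, and with no smaller one.

(b) The coefficient of $L^\kappa\log L$ in $\Psi(L)$ is $\beta/\big(\alpha(1+\beta)^{\beta\kappa}\mu^\kappa\big)$, whereas [5, Th. 2] has $\beta^2$ in the numerator. The extra factor originates in [5, (47)], where $\log\delta^{-1}$ is replaced by $\log h^{-1}$ although $\delta=(\mu h)^{1/\beta}$.

**Remark 2.** The box uses fewer than $n$ coordinates, and (10) is applied only with $H\le L$. So Theorem 1 also holds for functions of $d\ge((1+\beta)L/\mu)^\kappa$ variables. A dimension $d\asymp\log L$, allowed in [5, Remarks 2, 3], is too small. In that case $\log M(L)=O(\log^2L)$, and (4) with $t=1/\varepsilon$ gives $\log R_\varepsilon\le-L+O(\log^2L)$.

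## 5. SHARP OPTIMALITY

Now let $\alpha=\beta=1$. For $h>0$ put

$$H=-Z'(h),\qquad s^2=Z''(h),\qquad A=\frac{e^{Z(h)+hH}}{\sqrt{2\pi}\,hs},\qquad w=h^{-3/4}.$$

**Lemma 2.** *As $h\to0$, we have $H\ge ch^{-2}$, $s=h^{-3/2+o(1)}$, and $M(x)\sim A$ uniformly in $|x-H|\le w$.*

The lemma is proved in Appendix III. Consider the balance equation

$$Z(h)+(p+h)H-\log(hs)=p\log(1/\varepsilon)+O(1). \tag{12}$$

Its left side is continuous in $h$ and, by Lemma 2, tends to infinity as $h\to0$. Hence (12) has a solution $h=h_\varepsilon\to0$. As in [5], only solutions that tend to zero are considered.

**Theorem 2.** *Let $\mathcal F$ be the unit ball of $\mathcal A_{\lambda,\mu}$. If $h=h_\varepsilon\to0$ satisfies (12) with $p=2$, then*

$$R_\varepsilon^2(\mathcal F)\sim\frac{\varepsilon^2e^{Z(h)+hH}}{\sqrt{2\pi}\,hs}.$$

*If it satisfies (12) with $p=4$, then, uniformly in $r>0$,*

$$\gamma_\varepsilon(r)=2\Phi(-u_\varepsilon/2)+o(1),\qquad u_\varepsilon^2=\frac{\sqrt{2\pi}\,hs\,r^4}{2\varepsilon^4e^{Z(h)+hH}}.$$

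*Proof.* Equation (12) says that $\varepsilon^pe^{pH}A\asymp1$. Put $t_\pm=e^{H\pm w}$. By Lemma 2, $t_\pm\to\infty$ and $N(t_\pm)\sim A$. Moreover,

$$(\varepsilon t_-)^pA\to0,\qquad(\varepsilon t_+)^pA\to\infty. \tag{13}$$

Use $t_-$ in the lower bounds of Lemma 1 and $t_+$ in the upper bounds. For $p=2$, (4) gives $R_\varepsilon^2(\mathcal F)\sim\varepsilon^2A$.

For $p=4$, first choose $r$ so that $u_\varepsilon=r^2/(\varepsilon^2\sqrt{2A})$ is a fixed positive number. Then $rt_-\to0$ and $rt_+\to\infty$ by (13), and the assertion follows from (5) and (6). The convergence is uniform because $\gamma_\varepsilon\in[0,1]$ is monotone in $u_\varepsilon$ and the limit decreases continuously from $1$ to $0$. □

## APPENDIX I: ESTIMATION PROBLEM

We prove (4). Let $I=\{\ell:S(\ell)\le\log t\}$, so that $|I|=N$. By (3), $\mathcal F$ contains the ball of radius $1/t$ in $\mathbf R^I$, and $\sum_{\ell\notin I}\theta_\ell^2\le t^{-2}$ on $\mathcal F$.

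Estimating $\theta_\ell$ by $X_\ell$ for $\ell\in I$, and by zero otherwise, gives the upper bound.

For the lower bound we use the van Trees inequality [3]. It states that if $\theta$ has an absolutely continuous density $\rho$ on $[-a,a]$ with $\rho(\pm a)=0$, and $X\sim\mathcal N(\theta,\varepsilon^2)$ given $\theta$, then every estimator satisfies
$$\mathbf E(\hat\theta(X)-\theta)^2\ge\Big(\varepsilon^{-2}+\int\rho'^2/\rho\Big)^{-1}.$$
Take $a=1/(t\sqrt N)$ and $\rho(\theta)=a^{-1}\cos^2(\pi\theta/2a)$, for which $\int\rho'^2/\rho=\pi^2/a^2$. Let the $\theta_\ell$, $\ell\in I$, be independent with density $\rho$, and let the others vanish. This prior is supported by $\mathcal F$. Its Bayes risk is the sum of $N$ one-dimensional Bayes risks, hence at least $N/(\varepsilon^{-2}+\pi^2t^2N)$. □

## APPENDIX II: DETECTION PROBLEM

We prove (5) and (6). The statistic $Q=\varepsilon^{-2}\sum_{\ell\in I}X_\ell^2$ has the noncentral distribution $\chi_N^2(\delta)$ with $\delta=\varepsilon^{-2}\sum_{\ell\in I}\theta_\ell^2$. This distribution increases stochastically with $\delta$. Put

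$$\Gamma_N(\delta)=\inf_z\big\{\mathbf P(\chi^2_N>z)+\mathbf P(\chi_N^2(\delta)\le z)\big\}.$$

**Lower bound.** If $rt\le1$, the alternative contains the sphere of radius $r$ in $\mathbf R^I$. For the uniform prior on this sphere, the likelihood ratio is proportional to the average of $\cosh(\langle X,\theta\rangle/\varepsilon^2)$, which is an increasing function of $Q$. The Neyman–Pearson lemma gives $\gamma_\varepsilon(r)\ge\Gamma_N(r^2/\varepsilon^2)$.

**Upper bound.** If $rt\ge1$, then $\delta\ge(r^2-t^{-2})/\varepsilon^2$ throughout the alternative. The tests that reject for $Q>z$ give $\gamma_\varepsilon(r)\le\Gamma_N\big((r^2-t^{-2})/\varepsilon^2\big)$.

It remains to show that
$$\eta_N:=\sup_{u\ge0}\big|\Gamma_N(u\sqrt{2N})-2\Phi(-u/2)\big|\to0.$$
Represent $\chi_N^2(\delta)$ as $\sum_{i\le N}\xi_i^2+2\sqrt\delta\,\xi_1+\delta$. For fixed $u$, the central limit theorem shows that the distribution function of $(\chi_N^2(u\sqrt{2N})-N)/\sqrt{2N}$ converges uniformly to $\Phi(\cdot-u)$. So
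$$\Gamma_N(u\sqrt{2N})\to\inf_z\{\Phi(-z)+\Phi(z-u)\}=2\Phi(-u/2).$$
The left side is nonincreasing in $u$ and lies in $[0,1]$, and the limit decreases continuously from $1$ to $0$. Hence the convergence is uniform in $u$. □

## APPENDIX III: PROOF OF LEMMA 2

Give $\ell$ the probability $e^{-hS(\ell)-Z(h)}$. Then $\mathbf ES=H$ and $\operatorname{Var}S=s^2$. By (7), $S=\sum_jY_j$ with independent terms, where $Y_j=0$ with probability $1-b_j$ and otherwise $Y_j$ is distributed as $\mu j+\lambda\nu$. Here

$$b_j=\frac{Ge^{-h\mu j}}{1+Ge^{-h\mu j}},\qquad G=\frac2{e^{\lambda h}-1}\asymp\frac1h,\qquad \mathbf P(\nu=k)=(e^{\lambda h}-1)e^{-\lambda hk},\quad k\ge1.$$

The geometric variable $\nu$ satisfies $\operatorname{Var}\nu\asymp h^{-2}$, $\mathbf E\nu^k\le Ch^{-k}$ for $k=2,3$, and

$$|\mathbf Ee^{iv\lambda\nu}|^{-2}=1+\frac{\sin^2(\lambda v/2)}{\sinh^2(\lambda h/2)}. \tag{14}$$

**Moments.** Let $h$ be small and put $B=h^{-1}\log(1/h)$. Since $\min(1,y)\le y^a$ for $0<a\le1$,
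$$b_j\le(Ge^{-h\mu j})^{1/\log(1/h)}\le Ce^{-\mu j/B}.$$
Therefore

$$\sum_j\mathbf EY_j^k\le C\sum_je^{-\mu j/B}(j+1/h)^k\le CB^{k+1},\qquad k=2,3. \tag{15}$$

For $j\le1/h$ we have $b_j\ge1/2$, so that $\mathbf EY_j\ge\mu j/2$ and $\operatorname{Var}Y_j\ge b_j\lambda^2\operatorname{Var}\nu\ge ch^{-2}$. Consequently

$$H\ge ch^{-2},\qquad ch^{-3}\le s^2\le CB^3. \tag{16}$$

This proves the first two assertions.

**Smoothing.** Let $V$ be exponential with rate $h$ and $U$ uniform on $[-w,w]$, with $S,V,U$ independent. The density of $S+V$ is

$$q(y)=\mathbf E\big(he^{-h(y-S)}\mathbb I\{S\le y\}\big)=he^{-Z(h)-hy}M(y). \tag{17}$$

The density $\bar q(y)$ of $S+V+U$ is the average of $q$ over $[y-w,y+w]$, and is continuous. The characteristic function of $S-H+V+U$ is

$$\chi(v)=\varphi(v)\,\frac h{h-iv}\,\frac{\sin wv}{wv},\qquad\varphi(v)=\mathbf Ee^{iv(S-H)}.$$

We claim that

$$\int_{\mathbf R}\big|\chi(v)-e^{-s^2v^2/2}\big|\,dv=o(1/s). \tag{18}$$

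(i) Let $|v|\le h^{7/5}$. By Taylor's formula, the characteristic function of $Y_j-\mathbf EY_j$ differs from that of the centered normal law with the same variance by at most $C|v|^3\mathbf EY_j^3$. Replace the factors of $\varphi$ one at a time, as in Lindeberg's method. By (15), $|\varphi(v)-e^{-s^2v^2/2}|\le CB^4|v|^3$. Each of the other two factors of $\chi$ has modulus at most $1$ and differs from $1$ by at most $|v|/h$. So this range contributes
$$O(B^4h^{28/5}+h^{9/5})=O\big(h^{8/5}\log^4(1/h)\big).$$

(ii) Let $h^{7/5}<|v|\le1/\lambda$. By (14), $|\mathbf Ee^{iv\lambda\nu}|\le1-ch^{4/5}$. Hence $|\mathbf Ee^{ivY_j}|\le1-ch^{4/5}/2$ for every $j\le1/h$. The integral of $|\chi|$ over this range is therefore $O(\exp(-ch^{-1/5}))$.

(iii) Let $|v|>1/\lambda$. Here $|\chi(v)|\le h/(wv^2)$, whose integral is $O(h^{7/4})$.

All three bounds are $o(1/s)$, because $1/s=h^{3/2+o(1)}$. The integral of $e^{-s^2v^2/2}$ over $|v|>h^{7/5}$ is also $o(1/s)$, because $sh^{7/5}\to\infty$. This proves (18).

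**Conclusion.** Since $w=o(s)$, Fourier inversion and (18) give $\bar q(y)\sim1/(\sqrt{2\pi}\,s)$ uniformly in $|y-H|\le2w$. Since $hw\to0$, it follows from (17) that the average of $M$ over $[y-w,y+w]$ is $(1+o(1))A$, uniformly for these $y$. Finally, $M$ is nondecreasing, so for $|x-H|\le w$ the value $M(x)$ lies between the averages with $y=x-w$ and $y=x+w$. Thus $M(x)\sim A$. □
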